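# Backward Tracing Meets Hidden Confounding: Tight Window Bounds for Causal Identification in Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A time series with hidden confounders has an infinite causal graph, so identification algorithms must be run on a finite window. For $w$ variables per step and lags at most $L$, Jahn, Karnik and Schulman showed that windows of length $(wL)^{O(wL)}$ suffice. The true length remained open, including whether it is polynomial. We determine it by tracing causal influence backward from the outcome through the time-invariant graph. Two different scales appear. The depth to which one must look into the past is $2^{\Theta(wL)}$ for all $w\ge31$ and all $L$. The delay between intervention and outcome up to which one must test is only $\exp(\Theta(\sqrt{wL\log(wL)}))$ for $L\le w$, and beyond such a delay identifiability is periodic. Both upper bounds improve on the previous one. We also prove that deciding identifiability is PSPACE-complete, already for lag one and the effect of one variable on another one step later.

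## 1 Introduction

Traffic networks, power grids and economies are often modeled by causal graphs that repeat in time. When some common causes are unobserved, the effect of an intervention may or may not be determined by observational data. On a finite graph, the ID algorithm decides this in polynomial time [3, 4, 5]. A time series, however, may have started arbitrarily long ago, and the outcome may lie arbitrarily far after the intervention.

Jahn, Karnik and Schulman [2] proved that a window of $(wL)^{O(wL)}$ steps resolves both difficulties. To our knowledge, no superpolynomial lower bound was known. This leaves the following question:

> *How much of a time series graph must be examined to decide whether a causal effect is identifiable?*

A similar truncation appears in the construction of approximately compact representations by Liang, Shi, Zhang, Huang and Du [1]. They find the variables relevant to a reward by following time-invariant causal masks backward for a bounded number of steps. We treat the backward trace from the outcome as a dynamical system. On its own it is a Boolean linear recurrence, and its period controls the delay. When it is confined to a set of mutually confounded nodes, it can simulate any Boolean network, and this controls the depth. Our contributions are as follows.

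- We prove that the worst-case **look-back depth** lies between $2^{L\lfloor (w-23)/8\rfloor}$ and $10^{wL}$ for $w\ge31$. In particular, no polynomial window suffices.
- We prove that deciding identifiability is **PSPACE-complete**. Thus no other method runs in polynomial time unless $\mathrm{P}=\mathrm{PSPACE}$.
- We prove that identifiability is **eventually periodic in the delay**, with threshold and period $\exp(O(\sqrt{wL\log(wL)}))$. We give a matching lower bound for $L\le w$.
- We show that these failures of identification persist for **stationary processes** with time-invariant mechanisms.

### 1.1 Related works

**Causal identification in time series.** Identification in finite graphs was characterized in [3, 4, 5]. Blondel, Arias and Gavaldà [7] studied it in dynamic networks. Gerhardus et al. [8] used number theory to compute finite marginals of infinite time series graphs. The closest work is [2], which shortens an obstruction to identifiability by cutting it at two similar places and gluing the ends. Our upper bounds use the same cut-and-glue approach, with sharper ways of finding the cuts.

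**Backward tracing.** Ancestors of the reward serve as a state abstraction in [9], and [1] develops a depth-limited version for networked control. Neither considers identification of effects under hidden confounding.

**Tools from elsewhere.** We test connectivity by counting two-colorings modulo two. This is the Cut&Count method of Cygan et al. [10], in the rank form of Bodlaender et al. [11]. Cycles of distinct prime lengths are a classical device for unary automata [12].

## 2 Preliminaries

**Periodic graphs.** A periodic graph $G$ of width $w$ and lag $L\ge1$ has a node $v_t$ for each of $w$ variables $v$ and each $t\in\mathbb Z$. We write $v\to_\ell v'$ if $v_t\to v'_{t+\ell}$ for all $t$, and define $v\leftrightarrow_\ell v'$ likewise. Here $0\le\ell\le L$, and the directed edges form no cycle. A bidirected edge represents a hidden common cause.

A *layer* is the set of nodes at one time. A *window* consists of $L$ consecutive layers and has
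$$n:=wL$$
nodes. The words *connected* and *component* always refer to bidirected edges within the set in question. We write $Z+s$ for the set $Z$ shifted by $s$ steps, and $\mathrm{An}(Y)$ for the ancestors of $Y$, including $Y$.

**Identifiability.** A *segment* is the subgraph induced by a finite interval of times. In a model on a segment, each node is a function of its parents, a private noise variable, and one latent variable per incident bidirected edge. All noise and latent variables are independent. Let $X,Y$ be disjoint, finite, nonempty sets of nodes. The effect $P(Y\mid do(X))$ is identifiable in a segment if any two models with the same positive observational law agree on it.

**Definition 1 (Hedge).** A hedge for $(X,Y)$ is a pair of finite, nonempty, connected sets $S\subseteq F$ such that:

1. every node of $S$ has a directed path to $Y$ that avoids $X$;
2. every node of $F$ has a directed path to $S$ inside $F$;
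3. $F\cap X\ne\emptyset$.

Paths of length zero are allowed. We use the following published result.

**Fact 1** ([4, 5]; see [6] for the precise formulation). *The effect is identifiable in a finite graph if and only if that graph has no hedge for $(X,Y)$.*

Definition 1 is the vertex-set form of the usual definition by two nested C-forests. To recover the forests, take $S$ as the root set and keep one outgoing edge for each node of $F\setminus S$.

We call the effect *identifiable in $G$* if it is identifiable in every segment containing $X\cup Y$, that is, whenever the process started. By Fact 1, this holds exactly when $G$ has no hedge.

**The two window lengths.** Let $t_0$ be the first time in $X\cup Y$. The *depth* of a non-identifiable effect is the least $\kappa\ge0$ for which some hedge uses no node before time $t_0-\kappa$. Let $\kappa(w,L)$ be the largest depth over all graphs of width $w$ and lag $L$ and all $X,Y$. This is exactly how far back the ID algorithm must start in order to be correct on all such inputs.

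Next, let the last time of $X$ and the first time of $Y$ both be $0$. Write
$$\mathcal E_\Delta:=P(Y+\Delta\mid do(X)),\qquad \Delta\ge1 .$$
Let $\sigma(w,L)$ be the least number such that, for all such $G,X,Y$, identifiability of $\mathcal E_\Delta$ for all $\Delta\le\sigma(w,L)$ implies it for all $\Delta$.

The bound of [2] on both quantities is $n^{O(n)}$.

## 3 Backward tracing

### 3.1 Tracing along directed edges

Let $g(n)$ be Landau's function, the largest least common multiple of positive integers with sum at most $n$. It satisfies $\log g(n)\sim\sqrt{n\log n}$ [13].

**Proposition 1 (Periodicity of the trace).** *Suppose $Y$ has no node before time $0$. There are an integer $1\le P\le g(n)$ and a set $K^\circ$ with $K^\circ+P=K^\circ$ such that $\mathrm{An}(Y)$ and $K^\circ$ agree at all times $t\le-n^2$.*

The reason is that a node joins the trace when at least one of its children has joined. The recursion uses only disjunctions.

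### 3.2 Tracing inside a confounded set

A node of $F\setminus S$ needs a child in $F$, and it also needs a bidirected connection to the rest of $F$. The second requirement supplies conjunctions. If the far end of a dangling bidirected path belongs to $F$, then so does the whole path, and each of its nodes needs a child of its own. One backward step can therefore evaluate a formula in conjunctive normal form.

**Definition 2 (Delay network).** A delay network has finitely many bits $i$, one of which is a halting bit $H$. It also has a start pulse $\beta_*(\tau)=\mathbf 1\{\tau=L\}$. Bit $i$ has $k_i$ inputs. Each input is a pair $(j,\ell)$, where $j$ is a bit and $1\le\ell\le L$, or is the pair $(*,1)$. Bit $i$ has a nonconstant rule $f_i:\{0,1\}^{k_i}\to\{0,1\}$ with $f_i(0,\dots,0)=0$.

The trajectory is given by $\beta_i(\tau)=0$ for $\tau\le L$ and
$$\beta_i(\tau)=f_i\big((\beta_j(\tau-\ell))_{(j,\ell)\text{ input of }i}\big)\tag{1}$$
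for $\tau>L$. The network *halts at step $T$* if $T$ is the first step with $\beta_H(T)=1$.

**Proposition 2 (Simulation).** *For every delay network there is a periodic graph of lag $L$ and width $7+\sum_i2^{k_i}$, with variables $x$ and $y$, such that $P(y_1\mid do(x_0))$ is identifiable if and only if the network never halts. If the network halts at step $T$, the depth is exactly $T+1$. All directed edges have positive lag.*

The proofs of Propositions 1 and 2 are in Appendix A.

## 4 Look-back depth and computational complexity

### 4.1 The depth is singly exponential

**Theorem 1 (Look-back depth).** *For all $w,L\ge1$ we have $\kappa(w,L)\le10^{wL}$. For $w\ge31$,*
$$\kappa(w,L)\ \ge\ 2^{L\lfloor (w-23)/8\rfloor}.$$
*Hence $\kappa(w,L)=2^{\Theta(wL)}$ uniformly over $w\ge31$ and $L\ge1$.*

The lower bound applies Proposition 2 to a binary counter. In the resulting system, started at time $0$, the one-step effect $P(y_{t+1}\mid do(x_t))$ is identifiable for the first $2^{\Omega(wL)}$ values of $t$ and for no later value.

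For the upper bound, one could wait for two windows with the same connectivity pattern, but there are $n^{\Theta(n)}$ patterns. We instead show that the cuts of a shallowest hedge index a triangular matrix of rank at most $10^n$.

### 4.2 Deciding identifiability

Theorem 1 limits algorithms that unroll the graph. The next result applies to all algorithms. The input lists the edge types and the sets $X,Y$, with lags and times in unary.

**Theorem 2 (Complexity).** *Deciding whether $P(Y\mid do(X))$ is identifiable in a periodic graph is PSPACE-complete. Hardness holds for $L=1$, $X=\{x_0\}$ and $Y=\{y_1\}$, with no instantaneous directed edges.*

The proofs of Theorems 1 and 2 are in Appendix B.

**Remark 1.** Both lower bounds need confounding that persists through time. If no bidirected path joins two copies of the same variable, every connected set has at most $w$ nodes. The depth is then at most $(w-1)L$.

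## 5 Effects across long delays

The gap between intervention and outcome behaves differently from the past. Inside the gap, no directed path to $Y$ can be blocked by $X$. As a result, the period in Proposition 1 governs identifiability.

**Theorem 3 (Periodicity in the delay).** *For every $G,X,Y$ as in the definition of $\mathcal E_\Delta$, there are integers*
$$1\le Q<\Delta_0\le (n+g(n))^2+2n$$
*with the following property. If $\Delta\ge\Delta_0$ and $\mathcal E_\Delta$ is not identifiable, then neither $\mathcal E_{\Delta-Q}$ nor $\mathcal E_{\Delta+Q}$ is identifiable.*

In particular, identifiability of $\mathcal E_\Delta$ has period $Q$ on $\Delta\ge\Delta_0$. Any individual delay, however large, reduces to one below $\Delta_0+Q$.

**Theorem 4 (Delay threshold).** *For all $w,L$ we have $\sigma(w,L)\le(n+g(n))^2+2n$. For all sufficiently large $w$ and all $L\le w$,*
$$\sigma(w,L)=\exp\Big(\Theta\big(\sqrt{wL\log(wL)}\big)\Big).$$

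The proofs of Theorems 3 and 4 are in Appendix C.

## 6 Time-invariant mechanisms

So far only the graph was required to repeat. Many models, including that of [1], also repeat the mechanisms. This extra assumption does not remove any hedge as an obstruction.

**Proposition 3 (Stationary counterexamples).** *If $G$ has a hedge for $(X,Y)$, there are two stationary models on $G$ with time-invariant mechanisms that have the same observational law and different effects $P(Y\mid do(X))$.*

The proof is in Appendix D.

## 7 Conclusions and future work

We determined both window lengths for causal identification in periodic graphs, up to constant factors in the exponent. The look-back depth is exponential in $wL$, the delay threshold is subexponential but superpolynomial, and the decision problem is PSPACE-complete.

Our results concern deciding exact identifiability. They do not bound how much of the past an identifying formula must read. Questions that remain include:

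1. the base of the exponential in Theorem 1, and the depth for $w<31$;
2. the order of $\sigma(w,L)$ when $L$ is much larger than $w$;
3. whether a decay property like that in [1] gives accurate approximate identification from short windows.

## References

[1] H. Liang, S. Shi, Y. Zhang, B. Huang, Y. Du. Causality meets locality: Provably generalizable and scalable policy learning for networked systems. *NeurIPS*, 2025.

[2] E. Jahn, K. Karnik, L. J. Schulman. Causal identification in time series models. *Conference on Causal Learning and Reasoning*, 2025.

[3] J. Tian, J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

[4] I. Shpitser, J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

[5] Y. Huang, M. Valtorta. Pearl's calculus of intervention is complete. *UAI*, 2006.

[6] I. Shpitser. When does the ID algorithm fail? arXiv preprint, 2023.

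[7] G. Blondel, M. Arias, R. Gavaldà. Identifiability and transportability in dynamic causal networks. *International Journal of Data Science and Analytics*, 2017.

[8] A. Gerhardus, J. Wahl, S. Faltenbacher, U. Ninad, J. Runge. Projecting infinite time series graphs to finite marginal graphs using number theory. arXiv preprint, 2023.

[9] A. Zhang, C. Lyle, S. Sodhani, A. Filos, M. Kwiatkowska, J. Pineau, Y. Gal, D. Precup. Invariant causal prediction for block MDPs. *ICML*, 2020.

[10] M. Cygan, J. Nederlof, M. Pilipczuk, M. Pilipczuk, J. van Rooij, J. Wojtaszczyk. Solving connectivity problems parameterized by treewidth in single exponential time. *FOCS*, 2011.

[11] H. Bodlaender, M. Cygan, S. Kratsch, J. Nederlof. Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. *Information and Computation*, 2015.

[12] M. Chrobak. Finite automata and unary languages. *Theoretical Computer Science*, 1986.

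[13] E. Landau. Über die Maximalordnung der Permutationen gegebenen Grades. *Archiv der Mathematik und Physik*, 1903.

[14] Š. Schwarz. On a sharp estimation in the theory of binary relations on a finite set. *Czechoslovak Mathematical Journal*, 1970.

## A Missing proofs in Section 3

### A.1 Proof of Proposition 1

We use a classical fact about an $n\times n$ Boolean matrix $M$ [14]. Let $P$ be the least common multiple of the periods of the strongly connected components of its digraph that contain a cycle, with $P=1$ if there are none. Then $M^{k+P}=M^k$ for all $k\ge(n-1)^2+1$. These periods sum to at most $n$, so $P\le g(n)$.

Let $z_t\in\{0,1\}^n$ be the indicator of $\mathrm{An}(Y)$ on the window $[t,t+L)$. For $t<0$, a node of layer $t$ is an ancestor of $Y$ exactly when it has a directed path that stays in layer $t$ and then steps to an ancestor of $Y$ in the layers $t+1,\dots,t+L$. Hence $z_t=Mz_{t+1}$ for a Boolean matrix $M$ that does not depend on $t$.

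Thus $z_{-k}=M^kz_0$ has period $P$ for $k\ge n^2$. Let $K^\circ$ be the periodic extension of this pattern to all times. ∎

### A.2 Proof of Proposition 2

Write $v[\tau]:=v_{-\tau}$, so that the computation runs into the past. Note that (1) also holds for $\tau\le L$, since all inputs are then zero.

**Step 1: the graph.** There are seven fixed variables $x,y,r,u,h,\lambda_{*,0},\lambda_{*,1}$. Their directed edges are
$$x\to_1y,\qquad r\to_1y,\qquad r\to_1r,\qquad u\to_1x,\qquad u\to_1u,$$
$$\lambda_{*,1}\to_Lx,\qquad \lambda_{*,0}\to_1\lambda_{*,1},\qquad\lambda_{*,0}\to_1\lambda_{*,0}.$$
Their bidirected edges are
$$r\leftrightarrow_1y,\qquad r\leftrightarrow_1r,\qquad u\leftrightarrow_1x,\qquad u\leftrightarrow_1u,$$
$$r\leftrightarrow_0h\leftrightarrow_0u,\qquad r\leftrightarrow_0\lambda_{*,0},\qquad r\leftrightarrow_0\lambda_{*,1}.$$

For each bit $i$ and each pattern $\alpha\in\{0,1\}^{k_i}$, add a variable $c_{i,\alpha}$. It represents the clause "the inputs of $i$ differ from $\alpha$".

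For $b\in\{0,1\}$, list the patterns $\alpha^1,\dots,\alpha^q$ with $f_i(\alpha)\ne b$. The list is nonempty because $f_i$ is nonconstant. Add the *$(i,b)$-chain*
$$r\leftrightarrow_0c_{i,\alpha^1}\leftrightarrow_0\cdots\leftrightarrow_0c_{i,\alpha^q},$$
and write $\lambda_{i,b}:=c_{i,\alpha^q}$ for its far end. Each clause variable lies in exactly one chain. We call the variables $\lambda_{j,b}$ *literals*.

Finally, add three kinds of directed edges:

- $c_{i,\alpha}\to_\ell\lambda_{j,\,1-\alpha_{(j,\ell)}}$ for every input $(j,\ell)$ of $i$;
- $c_{i,\alpha}\to_\ell x$ for $\ell=1,\dots,L$, whenever $c_{i,\alpha}$ lies in the $(i,0)$-chain;
- $h\to_1\lambda_{H,1}$.

**Step 2: every hedge forces halting.** Let $(S,F)$ be a hedge for $(\{x_0\},\{y_1\})$. The only parents of $y_1$ are $x_0$ and $r_0$, and the only parent of $r_t$ is $r_{t-1}$. Hence
$$S\subseteq\{y_1\}\cup\{r_t:t\le0\}.$$
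Every other node of $F$ therefore has a child in $F$. Moreover $x_0\in F\subseteq\mathrm{An}(y_1)$. Since $y$ has no children and the only child of $x_t$ is $y_{t+1}$, the only copy of $x$ in $F$ is $x_0$.

We claim that
$$\lambda_{j,b}[\tau]\in F\quad\Longrightarrow\quad\beta_j(\tau)=b.\tag{2}$$

First consider the pulse. The node $\lambda_{*,1}[\tau]$ has a child in $F$ only if $\tau=L$. A node $\lambda_{*,0}[\tau]\in F$ has a directed path to $\lambda_{*,1}[L]$, so $\tau>L$.

For the bits, use induction on $\tau$, which is possible because $F$ is finite. Suppose that $\lambda_{i,b}[\tau]\in F$ but $\beta_i(\tau)\ne b$. Every bidirected path from $\lambda_{i,b}[\tau]$ to $x_0$ traverses the whole $(i,b)$-chain at step $\tau$. So this chain lies in $F$.

Let $\alpha$ be the actual input pattern of $i$ at step $\tau$. By (1), $f_i(\alpha)\ne b$. Thus $c_{i,\alpha}[\tau]$ lies in the chain and has a child in $F$. Its literal children are all false, so by induction none lies in $F$. The child must then be $x_0$. This requires $b=0$ and $\tau\le L$, in which case $\beta_i(\tau)=0=b$. This contradiction proves (2).

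The copies of $x$ and $u$ are joined by bidirected edges to the remaining nodes only through copies of $h$. Since $F$ connects $x_0$ to $S$, it contains some $h[\tau+1]$. It then contains the only child $\lambda_{H,1}[\tau]$ of that node. By (2), the network halts at some step $T\le\tau$. The hedge therefore reaches time $-(T+1)$ or earlier.

**Step 3: halting gives a hedge.** Suppose the network halts at step $T$, so $T>L$. Let $S=\{y_1\}$, and let $F$ consist of:

- $y_1$, $x_0$, $r_0$ and $h[T+1]$;
- $r[\tau]$ and $u[\tau]$ for $1\le\tau\le T+1$;
- $\lambda_{*,\beta_*(\tau)}[\tau]$ for $L\le\tau\le T$;
- the $(i,\beta_i(\tau))$-chain at step $\tau$, for every bit $i$ and $1\le\tau\le T$.

This set is connected, because $h[T+1]$ joins the copies of $r$ to the copies of $u$.

It remains to check that every node except $y_1$ has a child in $F$. This is immediate for the seven fixed variables. A clause node at a step $\tau\le L$ lies in an $(i,0)$-chain and has the child $x_0$. For $\tau>L$, a clause node $c_{i,\alpha}[\tau]\in F$ satisfies $f_i(\alpha)\ne\beta_i(\tau)$. So $\alpha$ differs from the actual pattern at some input $(j,\ell)$, and the corresponding child $\lambda_{j,\beta_j(\tau-\ell)}[\tau-\ell]$ lies in $F$.

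Hence $(S,F)$ is a hedge whose earliest time is $-(T+1)$. ∎

## B Missing proofs in Section 4

### B.1 Proof of Theorem 1: lower bound

Let $m=\lfloor(w-23)/8\rfloor\ge1$. We use a clock bit $p$, value bits $b_1,\dots,b_m$, carry bits $d_1,\dots,d_m$, and the halting bit $H$. With the abbreviations
$$e_1(\tau)=d_m(\tau-1)\vee p(\tau-1),\qquad e_k(\tau)=d_{k-1}(\tau-L)\quad(k\ge2),$$
the rules are
$$\begin{aligned}
p(\tau)&=\beta_*(\tau-1)\vee p(\tau-L), & b_k(\tau)&=b_k(\tau-L)\oplus e_k(\tau),\\
H(\tau)&=d_m(\tau-1)\wedge p(\tau-1), & d_k(\tau)&=b_k(\tau-L)\wedge e_k(\tau).
\end{aligned}$$
Every rule is nonconstant and vanishes at zero. The bits $b_1,d_1$ have three inputs, and the other $2m$ bits have two. Proposition 2 gives width $7+16+8m\le w$. We pad with isolated variables.

The clock equals $1$ exactly at the steps $L+1,2L+1,\dots$. For $0\le j<L$, let *cell $(j,k)$* denote the pair $(b_k,d_k)$ at the steps $\tau\equiv2+j\pmod L$. A cell toggles its value whenever $e_k=1$, and it emits a carry on every second such input.

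Order the $mL$ cells lexicographically. For $k<m$, a carry of cell $(j,k)$ is an input of cell $(j,k+1)$ after $L$ steps. For $j<L-1$, a carry of cell $(j,m)$ is an input of cell $(j+1,1)$ after one step. The bit $H$ equals $1$ exactly one step after a carry of the last cell $(L-1,m)$.

Until the last cell emits a carry, the first cell receives inputs exactly at the steps $qL+2$, $q\ge1$. Every other cell receives only the carries of its predecessor. The last cell therefore does emit a carry, and the first such carry is caused by input number $2^{mL}$ of the first cell. So the network halts at some step $T>2^{mL}$, and Proposition 2 gives the bound. ∎

### B.2 Proof of Theorem 1: upper bound

Shift time so that the first time in $X\cup Y$ is $0$.

**Step 1: certificates.** A *certificate* is a triple of finite sets $(A,S,F)$ such that:

- (C1) $\emptyset\ne S\subseteq A\cap F$, $\ A\cap X=\emptyset$, and $F\cap X\ne\emptyset$;
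- (C2) every node of $A\setminus Y$ has a child in $A$, and every node of $F\setminus S$ has a child in $F$;
- (C3) $S$ and $F$ are connected.

Since the sets are finite and the graph is acyclic, following children shows that $(S,F)$ is then a hedge. Conversely, a hedge gives a certificate with the same earliest time: let $A$ be a union of $X$-avoiding paths from the nodes of $S$ to $Y$.

Suppose the depth is $\kappa\ge1$, and fix a certificate whose earliest time is $-\kappa$. Choose $x\in F\cap X$, and let $s\in S$ be the end of a directed path from $x$ to $S$. Both $x$ and $s$ lie at nonnegative times.

**Step 2: cutting and gluing.** Label each node by the sets among $A,S,F$ that contain it. For $1\le i\le\kappa$, let $W_i$ be the window $(-i-L,-i]$. The *left part* $i$ is the labeling at times $\le-i$. The *right part* $i$ is the labeling at times $>-i-L$. They overlap on $W_i$, and every edge lies within one of them.

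Let $j\ge i$, and suppose the labels on $W_j$ agree with those on $W_i$ after translation. Shift left part $j$ forward by $j-i$ steps and glue it to right part $i$.

The glued triple satisfies (C1), since the labels at nonnegative times are unchanged. It also satisfies (C2). Indeed, a node after time $-i-L$ has all its children in the right part. Any other node has all its children in the left part, and it belongs to $Y$ neither before nor after the shift.

If $j>i$, the glued triple uses no node at time $-\kappa$ or earlier. By minimality of $\kappa$, it must then violate (C3).

**Step 3: counting colorings.** A *coloring* is a pair of maps $F\to\{0,1\}$ and $S\to\{0,1\}$, each constant along the bidirected edges within its domain. We require that the first map sends $x$ to $0$ and the second sends $s$ to $0$. If $F$ and $S$ have $c_F$ and $c_S$ components, there are $2^{c_F-1}2^{c_S-1}$ colorings. This number is odd exactly when (C3) holds.

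The *state* of a node is its label together with its colors. The possibilities are:

| Label | outside $A\cup F$ | $A\setminus F$ | $F\setminus A$ | $(A\cap F)\setminus S$ | $S$ |
|---|---|---|---|---|---|
| States | 1 | 1 | 2 | 2 | 4 |

A window therefore has $10^n$ states. For a window state $\omega$, let $R_i(\omega)$ count the colorings of right part $i$ that induce $\omega$ on $W_i$. Define $\Lambda_j(\omega)$ in the same way for left part $j$, with no condition at $x$ or $s$. Over $\mathbb F_2$, put
$$N_{ij}=\sum_\omega R_i(\omega)\Lambda_j(\omega),\qquad1\le i,j\le\kappa .$$
This matrix has rank at most $10^n$.

Let $j\ge i$. If the labels on $W_i$ and $W_j$ disagree, then $N_{ij}=0$. Otherwise, $N_{ij}$ is the parity of the number of colorings of the glued triple. Hence $N_{ii}=1$, and $N_{ij}=0$ for $j>i$ by Step 2. So $N$ has rank $\kappa$, and $\kappa\le10^n$. ∎

### B.3 Proof of Theorem 2

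**Membership.** A nondeterministic machine guesses a certificate layer by layer, going backward from the last time of $X\cup Y$. It stores the labels of the last $L+1$ guessed layers, which suffices to check (C2). A constant number of flags suffices for the nonlocal parts of (C1).

For each of $S$ and $F$, the machine also stores how the stored nodes of that set are partitioned into components of the part guessed so far. When a component loses its last stored node, the machine checks that it is the only component and forbids further nodes of that set. The machine may stop at any time. It accepts if (C1) holds and each of $S$ and $F$ has exactly one component.

This uses polynomial space. Savitch's theorem and closure of PSPACE under complement give membership.

**Hardness.** Fix a deterministic linear-space Turing machine whose acceptance problem is PSPACE-complete and which accepts with its head on the first cell. Encode the content of each tape cell, including the machine state if the head is there, by a constant number of bits. Reserve the zero string for "not yet started".

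Given an input, build a delay network with $L=1$. When the pulse is $1$, each cell takes its initial content. Otherwise, it is updated from itself and its two neighbors by the transition rule, with zeros mapped to zeros. The halting bit tests whether the first cell holds the accepting state.

Repeatedly delete any bit whose rule is identically zero, substituting $0$ for it in the other rules. If this deletes the halting bit, the machine does not accept, and we output a fixed identifiable instance. Otherwise every rule has a bounded number of inputs. The graph of Proposition 2 is then computable in polynomial time, and its effect is non-identifiable exactly when the machine accepts. ∎

## C Missing proofs in Section 5

### C.1 Components of a periodic set

**Lemma 1.** *Let $K^\circ+P=K^\circ$ with $P\ge1$, and put $D=nP$.*

*(a) If two nodes of the window $[t,t+L)$ are connected in $K^\circ$ through times $<t+L$, they are connected in $K^\circ$ through the times $[t-D,t+L)$. The time-reversed statement also holds.*

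*(b) Call a component of $K^\circ$* long *if it contains two nodes whose times differ by at least $D$. There is a positive multiple $Q\le Pg(n)$ of $P$ such that $C+Q=C$ for every long component $C$.*

*Proof.* (a) Let $\Pi_k$ be the partition of the nodes of $K^\circ$ in this window by connectivity through the times $[t-kP,t+L)$. The partitions become coarser as $k$ grows.

A path counted by $\Pi_{k+1}$ consists of edges within the times $[t-P,t+L)$ and of excursions into the past from the window $[t-P,t-P+L)$. By periodicity, the connections provided by such excursions are described by a translate of $\Pi_k$. So $\Pi_{k+1}$ is a fixed function of $\Pi_k$, and the sequence is constant once two consecutive terms agree. There are at most $n-1$ strict coarsenings, so the sequence is constant from $k=n$ on.

(b) Let $C$ be long. There is a time $t$ such that each of $C,C+P,\dots,C+nP$ has a node at or before $t$ and a node at or after $t$. Edges span at most $L$ steps, so all these $n+1$ components meet the window $[t,t+L)$. The window has $n$ nodes, so two of them coincide.

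Thus $C$ is invariant under a nonzero shift, and it meets every window. It follows that there are at most $n$ long components. The shift by $P$ permutes them. Take $Q$ to be $P$ times the order of this permutation. ∎

### C.2 Proof of Theorem 3

Keep $Y$ fixed, with first time $0$, and shift $X$ instead, so that its last time is $a=-\Delta$. Let $K=\mathrm{An}(Y)$. Take $P$ and $K^\circ$ from Proposition 1, and $D$ and $Q$ from Lemma 1. Set
$$\Delta_0=n^2+2D+2L+Q\ \le\ (n+g(n))^2+2n .$$
Assume $\Delta\ge\Delta_0$ and put $m=a+D+L$. Then
$$K\text{ and }K^\circ\text{ agree at all times }\le m+Q+D+L.\tag{3}$$

Let $(S,F)$ be a hedge for $(X,Y)$, so $F\subseteq K$. Fix $s\in\{Q,-Q\}$. We construct a hedge for $(X+s,Y)$. Let $S^-$ and $F^-$ be the parts of $S$ and $F$ at times $\le m$.

**Step 1: paths to the outcome survive the shift.** Every node of $K$ after time $a+s$ has a path to $Y$ avoiding $X+s$, because directed edges never go back in time.

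The same is true for every node of $S^-+s$. To see this, take $v\in S^-$ and follow an $X$-avoiding path toward $Y$ until its first node $v'$ after time $a$. The time of $v'$ is at most $m$. The shifted path avoids $X+s$. Its end $v'+s$ lies after time $a+s$, and it belongs to $K$ by (3).

If $S$ has no node after time $a+D$, then neither has $F\subseteq\mathrm{An}(S)$. In that case $(S+s,F+s)$ is the required hedge. From now on, assume that $S$ has a node after time $a+D$.

**Step 2: late nodes stay in their component.** Let $B$ be the component of $K$ containing $F$. Call a node of $F^-$ *late* if its time exceeds $a+D$. We claim that $v+s\in B$ for every late node $v$.

Let $C$ be the component of $v$ in $K^\circ$. If $C$ were not long, it would lie before time $m+D$. By (3) it would then be a component of $K$, and so it would contain $F$. But $F$ has a node of $X$, at a time $\le a$, and a node after time $a+D$. Hence $C$ is long.

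By Lemma 1(b), $v+s\in C$. Both $v$ and $v+s$ lie at times $\le m+Q$. Apply the reversed form of Lemma 1(a) to the excursions beyond time $m+Q$ of a path joining them. This gives a path in $K^\circ$ at times $\le m+Q+D$. By (3) the path lies in $K$, which proves the claim.

**Step 3: a connected continuation.** Take two nodes of $B$ after time $a+s+D$ and a bidirected path in $K$ joining them. Apply Lemma 1(a) to its excursions into the past from the window that starts at $a+s+D+1$. By (3), the excursions and their replacements lie in both $K$ and $K^\circ$. The new path stays after time $a+s$.

Hence all nodes of $B$ after time $a+s+D$ lie in a single component $B'$ of the set of nodes of $K$ after time $a+s$. The set $B'$ is finite, since $K$ has no node after the last time of $Y$. By Step 2, $B'$ contains $v+s$ for every late node $v$.

**Step 4: the new hedge.** Define
$$S'=(S^-+s)\cup B',\qquad F'=(F^-+s)\cup B'.$$
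From any node of $S^-$, follow a bidirected path in $S$ up to its first node after time $a+D$. That node is late, and the path stays in $S^-$. The shifted path therefore ends in $B'$, so $S'$ is connected. The same argument applies to $F'$. It also shows that late nodes exist, so $B'\neq\emptyset$.

From any node of $F^-$, follow a directed path in $F$ until it reaches $S$ or a late node. The shifted path lies in $F'$ and ends in $S'$. This is condition 2 of Definition 1. Condition 1 holds by Step 1. Condition 3 holds because $F\cap X\subseteq F^-$.

So $(S',F')$ is a hedge for $(X+s,Y)$, and $\mathcal E_{\Delta-s}$ is not identifiable. ∎

### C.3 Proof of Theorem 4

**Upper bound.** By Theorem 3, the least $\Delta\ge1$ for which $\mathcal E_\Delta$ is not identifiable, if there is one, is below $\Delta_0$. Landau's estimate gives $\sigma(w,L)\le\exp(O(\sqrt{n\log n}))$.

**Lower bound.** Let $p_1,\dots,p_k$ be the primes up to some $q\ge2$. Take variables $x,r,y$ with
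$$x\to_1r,\qquad r\to_1r,\qquad r\to_1y,\qquad r\leftrightarrow_1r.$$
For each $i$, add a directed cycle on $\lceil p_i/L\rceil$ new variables whose lags lie in $\{1,\dots,L\}$ and sum to $p_i$. Mark one variable $v^i$ on the cycle. If its incoming cycle edge is $v'\to_\ell v^i$, add the edge $v'\to_\ell y$. Finally, add the chain
$$x\leftrightarrow_0v^1\leftrightarrow_0\cdots\leftrightarrow_0v^k\leftrightarrow_0r.$$
For $\Delta\ge1$, the node $v^i_0$ is an ancestor of $y_\Delta$ exactly when $p_i$ divides $\Delta$.

In any hedge for $(\{x_0\},\{y_\Delta\})$, the set $F$ contains $x_0$ and its only child $r_1$. Being connected, $F$ contains every $v^i_0$. Since $F\subseteq\mathrm{An}(y_\Delta)$, every $p_i$ divides $\Delta$.

Conversely, suppose every $p_i$ divides $\Delta$. Then $\Delta\ge2$, and
$$S=\{v^1_0,\dots,v^k_0,r_0,r_1\},\qquad F=S\cup\{x_0\}$$
is a hedge. By the prime number theorem, the first non-identifiable delay is therefore
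$$\prod_ip_i=e^{(1+o(1))q}.$$

The width used is at most
$$3+k\Big(\frac qL+1\Big)=O\Big(\frac{q^2}{L\log q}+\frac q{\log q}\Big).$$
Take $q=c\sqrt{n\log n}$ for a small absolute constant $c>0$. The first term is $O(c^2w)$. The second is $o(w)$, because $L\le w$ gives $\sqrt n\le w$. For large $w$ the construction thus fits in width $w$, and $\sigma(w,L)\ge\exp(\Omega(\sqrt{n\log n}))$. ∎

## D Missing proof in Section 6

**Proof of Proposition 3.** By Fact 1, some segment with times $[a,b]$ carries two models $M_1,M_2$ with the same observational law and different effects.

For $e\in\{1,2\}$, place an independent copy of $M_e$ on every translate $[a+s,b+s]$, $s\in\mathbb Z$. Let the value of $v_t$ be the tuple of its values in the $b-a+1$ copies that contain it, indexed by the position $t-s\in[a,b]$. Group the noise and latent variables in the same way.

Each coordinate is computed from the parents, noise and latent variables of its own copy, by a rule that depends only on $v$ and the position. So the resulting model on $G$ has time-invariant mechanisms and a stationary law.

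The two observational laws agree, since they agree copy by copy. Now intervene on $X$, setting the coordinates of copy $s=0$ to a value that distinguishes $M_1$ from $M_2$ and the other coordinates arbitrarily. The copies do not interact, so the coordinates of $Y$ in copy $0$ have different laws in the two models. ∎
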